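# A Short Proof of Non-asymptotic Convergence for Average-reward Q-learning with Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Deb, Jonsson and Basu (2026) showed that synchronous $J$-step inter- and intra-option Q-learning have mean-square span error $\widetilde O(1/k)$ after $k$ iterations. We give one short proof for both algorithms. First, we write a difference of Bellman iterates as a single product of stochastic matrices, which yields the span contraction. Then, we bound the entire bias of the $J$-step estimator by one comparison with empirical value iteration. Finally, we measure the error by its $\ell_q$ distance to the constant vectors. For a suitable $q$ the contraction survives, and no Moreau envelope or auxiliary iterate is needed. *The resulting bound implies both explicit bounds of Saha et al. term by term, constants included.*

## 1 INTRODUCTION

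In Reinforcement Learning (RL), an *option* is a course of action that runs for a random number of steps (Sutton et al., 1999). An agent can learn the values of options from complete executions (**inter-option** learning) or from the primitive steps inside them (**intra-option** learning). For continuing tasks, both approaches are studied under the average-reward criterion (Wan et al., 2021).

Saha et al. (2026) obtained the first finite-time guarantees in this setting. Their analysis faces three obstacles. The Bellman operator contracts only after several steps, the span seminorm in which it contracts is not smooth, and the multi-step estimator is biased. They treat each algorithm separately, using a generalized Moreau envelope as the Lyapunov function.

**Our Contributions.** We answer the following question affirmatively.

> *Can one elementary argument give both convergence theorems, without weakening either bound?*

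1. We prove the $J$-step contraction of both operators at once, under a weaker unichain assumption (Theorem 3.1).
2. We bound the bias from greedy selection and from holding-time estimation together (Lemmas C.2 and C.3).
3. We replace the envelope by an explicit $\ell_q$ seminorm (Lemma C.1). The drift then follows from the triangle inequality, and the rate from a telescoping sum (Theorem 5.1).

The only external estimates we use are Hoeffding's inequality and the smoothness of $\|\cdot\|_q^2$, both also used by Saha et al. Table 1 compares the two proofs. Appendix A discusses earlier work and the origin of each ingredient.

**Table 1:** The two proofs.

| | Saha et al. (2026) | This paper |
|---|---|---|
| Contraction | two-sided bounds over policies, then gluing of rules | one matrix product |
| Lyapunov function | Moreau envelope, with six properties | squared $\ell_q$ distance to the constants |
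| Bias | five hybrid arguments | two scalar recursions |
| One-step bound | up to five terms, estimated separately | triangle inequality and a variance bound |
| Lemmas and propositions for the rates | 23 | 3 |

## 2 A PRIMER ON THE OPTION BELLMAN OPERATORS

**Samples.** Let $\mathcal S$ and $\mathcal O$ be finite sets of states and options, and let $\beta(s,o)$ be the termination probabilities. Put $\mathcal X\triangleq\mathcal S\times\mathcal O$ and $n\triangleq|\mathcal X|$. The span of $Q\in\mathbb R^{\mathcal X}$ is
$$\mathrm{sp}(Q)\triangleq\tfrac12(\max Q-\min Q)=\min_{a\in\mathbb R}\|Q-a\mathbf 1\|_\infty .$$
We take $n\ge2$, since otherwise every span is zero.

A *sample* from $x=(s,o)$ is a triple $(R,L,S')$ of cumulative reward, duration and final state. In the inter-option setting, it comes from running $o$ from $s$ until termination. In the intra-option setting, it comes from one primitive step of $o$, so $L=1$. Let $p(\cdot|x)$ be the law of $S'$, and set
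$$r(x)\triangleq\mathbb E[R]/\mathbb E[L],\qquad\lambda(x)\triangleq1/\mathbb E[L].$$

**Assumption 1.** Primitive rewards lie in $[0,1]$, and $\mathbb E[L^2]\le c^2$ for every $x$.

In particular $0\le R\le L$ and $c\ge1$, and $r,\lambda$ take values in $[0,1]$.

**Operators.** A *rule* $\mu$ assigns a distribution over options to each state. Write $Q(s,\mu)\triangleq\sum_o\mu(o|s)Q(s,o)$, and define a stochastic matrix $P_\mu$ on $\mathcal X$ by
$$
(P_\mu Q)(x)\triangleq
\begin{cases}
(1-\lambda(x))Q(x)+\lambda(x)\sum_{s'}p(s'|x)\,Q(s',\mu)&\text{(inter)},\\[1mm]
\sum_{s'}p(s'|x)\big[(1-\beta(s',o))Q(s',o)+\beta(s',o)Q(s',\mu)\big]&\text{(intra)}.
\end{cases}\tag{1}
$$
A deterministic rule $d:\mathcal S\to\mathcal O$ is *greedy* for $Q$ if $Q(s,d)=\max_oQ(s,o)$ for all $s$. The Bellman operator is
$$HQ\triangleq r+P_dQ,\qquad d\text{ greedy for }Q .$$
The two cases are the operators $\bar H_{\rm inter}$ and $H_{\rm intra}$ of Saha et al.

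An optimal Q-function solves $HQ^*=Q^*+\bar r^*\mathbf 1$, where $\bar r^*$ is the optimal reward rate. Since $H$ commutes with adding constants, $H^JQ^*-Q^*$ is a constant vector for every $J$.

**Goal:** We bound $\Delta_k^2\triangleq\mathbb E[\mathrm{sp}(Q_k-Q^*)^2]$ for the iterates $Q_k$ of Section 4.

## 3 $J$-STEP CONTRACTION OF BOTH OPERATORS

**Assumption 2.** For every $d:\mathcal S\to\mathcal O$, the matrix $P_d$ is unichain and has a positive diagonal.

**Theorem 3.1 (Inter- and intra-option contraction).** *Under Assumption 2, for $J=n-1$ there is $\gamma\in(0,1)$ such that*
$$\mathrm{sp}(H^JQ-H^JQ')\le\gamma\,\mathrm{sp}(Q-Q')\qquad\text{for all }Q,Q'.\tag{2}$$

The proof is in Appendix B. Banach's fixed-point theorem on $\mathbb R^{\mathcal X}/\mathbb R\mathbf 1$ then shows that $Q^*$ exists and is unique up to a constant.

**Remark 1.** The assumptions of Saha et al. imply Assumption 2. Their positivity conditions give the positive diagonal, and they require the unichain property for the larger class of rules $d:\mathcal X\to\mathcal O$. That class contains $d(s,o)=o$, under which every set $\mathcal S\times\{o\}$ is closed. Read literally, their assumption therefore forces $|\mathcal O|=1$. We make no use of this. Assumption 2 allows any number of options. For example, it holds when $p>0$ and either $\lambda<1$ (inter) or $0<\beta<1$ (intra).

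## 4 THE ALGORITHMS: $J$-STEP INTER- AND INTRA-OPTION Q-LEARNING

We restate Algorithms 1 and 2 of Saha et al. in a common notation. From a fixed $Q_0$, both iterate
$$Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kT_k,\tag{3}$$
where $T_k(x)$ is the return of a fresh $J$-step rollout from $x$. Let $\mathcal F_k$ be the history before these rollouts.

**Empirical model.** The first steps of the earlier rollouts from $x$ provide $k$ i.i.d. samples $(R_i,L_i,S_i')_{i<k}$. Let $\hat p_k(\cdot|x)$ be the empirical law of the $S'_i$. In the intra-option setting, $\hat r_k(x)$ is the average of the $R_i$. In the inter-option setting,
$$\hat r_k(x)\triangleq\frac{\sum_{i<k}R_i}{1+\sum_{i<k}L_i},\qquad\hat\lambda_k(x)\triangleq\frac{k+1}{1+\sum_{i<k}L_i}.$$
All these estimates lie in $[0,1]$. Initially, $\hat r_0=0$ and $\hat p_0$ is arbitrary.

Substituting estimates into $H$ gives two operators.

- The *empirical operator* $\hat H_k$ uses all the estimates.
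- The *rollout operator* $H_k$ equals $H$ in the intra-option setting. In the inter-option setting it uses $\hat r_k$, $\hat\lambda_k$ and the true $p$. We denote its reward vector by $r_k$ and its matrices by $P_{k,d}$.

**Rollouts.** For $0\le m<J$, let $d_m$ be greedy for $\hat H_k^mQ_k$. Starting at $X_0=x$, step $i=0,\dots,J-1$ draws a fresh sample $(R,L,S')$ from $X_i=(s,o)$ and uses the rule $d=d_{J-1-i}$.

- **Inter-option.** Collect $\hat r_k(X_i)$. Move to $(S',d(S'))$ with probability $\hat\lambda_k(X_i)$, and otherwise stay at $X_i$.
- **Intra-option.** Collect $R$. Move to $(S',d(S'))$ with probability $\beta(S',o)$, and otherwise to $(S',o)$.

In both cases, step $i$ has mean reward $r_k(X_i)$ and transition matrix $P_{k,d_{J-1-i}}$. The return $T_k(x)$ is the total collected reward plus $Q_k(X_J)$. Since $d_0$ is greedy for $Q_k$, this last term equals the terminal term of Saha et al.

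## 5 CONVERGENCE ANALYSIS

Define
$$\sigma\triangleq J+2\,\mathrm{sp}(Q^*),\qquad B_k\triangleq J+2\,\mathrm{sp}(Q_0)+J\sum_{i<k}\alpha_i,\qquad D\triangleq\Delta_0+\alpha_0B_0 .$$
Let $\kappa\triangleq|\mathcal S|+\log n+1$. Put $C\triangleq\kappa+nc^2$ in the inter-option setting and $C\triangleq\kappa$ in the intra-option setting.

**Theorem 5.1 (Inter- and intra-option Q-learning).** *Let Assumption 1 hold. Let $J\ge1$ and $\gamma\in(0,1)$ be any pair satisfying (2); one exists under Assumption 2. Take*
$$\alpha_k=\frac{\alpha}{k+h},\qquad\alpha=\frac4{1-\gamma},\qquad h\ge16\alpha^3\log n .$$
*Then, for every $k\ge2$, with $\tau_k\triangleq k-1+(h-1)(1+\log(k-1))$,*
$$\Delta_k^2\le\frac{2D^2h(h-1)+4\alpha^3\sigma^2(k-1)\log n+\frac83\alpha^2CJ^2B_{k-1}^2\,\tau_k}{(k+h-1)(k+h-2)}.\tag{4}$$

**Corollary 5.2 (Rate).** *In the inter-option setting,*
$$\Delta_k^2=\widetilde O\!\left(\frac1k\left(\Delta_0^2+\big(\mathrm{sp}(Q^*)^2+nc^2J^4+|\mathcal S|J^4\big)\frac{\log n}{(1-\gamma)^3}\right)\right).$$
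*In the intra-option setting, the same holds without $nc^2J^4$. For all sufficiently large $k$, the hidden factor is at most an absolute constant times $\log^4k$.*

By Jensen's inequality, $\widetilde O(\varepsilon^{-2})$ iterations therefore give $\mathbb E[\mathrm{sp}(Q_k-Q^*)]\le\varepsilon$.

**Comparison with the original bounds.** Corollary 5.2 is the statement of Theorems 5.1 and 5.2 of Saha et al. The full versions of those theorems, in their Appendix D, have the same three terms as (4). Table 2, verified in Appendix C.4, shows that (4) implies both.

**Table 2:** The explicit bounds, in our notation.

| | Saha et al. (2026) | Theorem 5.1 |
|---|---|---|
| Smallest admissible $h$ | $8e\,\alpha^3\log n$ | $16\,\alpha^3\log n$ |
| Coefficient of $h(h-1)$ | $eD^2$ | $2D^2$ |
| Coefficient of $k-1$ | $2e\,\alpha^3\sigma^2\log n$ | $4\,\alpha^3\sigma^2\log n$ |
| Coefficient of $\tau_k$ | at least $e\,\alpha^2CJ^2B_{k-1}^2$ | $\frac83\alpha^2CJ^2B_{k-1}^2$ |

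In both papers, the $\widetilde O$ form suppresses the dependence of the logarithmic growth bound (here $B_k$) on $\alpha$ and $Q_0$. At a fixed $k$, the dependence on the parameters should be read from the explicit bound.

**Proof sketch.** The complete proof is in Appendix C and has three steps.

1. **Changing the seminorm.** For $q=\alpha\log n$, the $\ell_q$ and $\ell_\infty$ norms differ by a factor of at most $e^{1/\alpha}$. This factor is too small to destroy the contraction. In the squared $\ell_q$ norm, centred noise contributes only a variance term.
2. **Controlling the bias.** Both $\mathbb E[T_k|\mathcal F_k]$ and $H^JQ_k$ lie within $J$ one-step model errors of $\hat H_k^JQ_k$.
3. **Unrolling the recursion.** The mean-square error shrinks by the factor $1-2/(k+h)$, up to an additive $\widetilde O(k^{-2})$. This recursion telescopes.

## 6 DISCUSSIONS

The two settings differ only in the definition (1) and in the one-step estimates of Lemma C.2. Holding times enter through a single variance calculation, so second moments suffice. The change of seminorm relies on the span being a quotient of the $\ell_\infty$ norm, and it does not replace the Moreau envelope for arbitrary seminorms. We have not tried to optimise the powers of $J$ and $1-\gamma$, and we do not treat asynchronous updates.

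# APPENDIX

## A ADDITIONAL RELATED WORK

**Finite-sample stochastic approximation.** The closest work is Saha et al. (2026), and we know of no other proof of their theorems. Their Lyapunov function comes from Chen et al. (2020, 2025).

An alternative to the envelope is to subtract an averaged noise sequence from the iterates (Wainwright, 2019; Bravo and Cominetti, 2024). Chandak (2026) uses this to give an elementary analysis of unbiased norm contractions. That route needs auxiliary iterates, a separate estimate for the averaged noise, and an induction to bound the moments of the iterates. Its sharp $\ell_\infty$ bound also uses the smoothness of $\|\cdot\|_q^2$. We apply this smoothness to the error itself, which leaves a single recursion.

**Large-$q$ norms.** Approximating the maximum norm by $\ell_q$ norms is an established device in asymptotic analyses (Borkar and Soumyanath, 1997; Lee and Na, 2024) and in Bellman residual minimisation (Yang et al., 2026). The squared $\ell_q$ norm is the standard Lyapunov function for $\ell_q$ contractions (Chen and Maguluri, 2026). Lemma C.1(c) is the basic step in Nemirovski's inequality (Dümbgen et al., 2010). Our observation is that taking $q=\alpha\log n$ and working modulo constants loses nothing here against the envelope.

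**Span contraction.** Multi-step contraction for undiscounted problems goes back to Federgruen et al. (1977). The overlap of rows in a product of $n-1$ unichain matrices with positive diagonals is known from consensus theory (Cao et al., 2008). Writing a difference of maxima through a randomised rule is a standard device, used for example by Chen, Chen, Si and Wang (2026).

**Model errors.** Lemma C.3 is a simulation-lemma argument (Kearns and Singh, 2002). The union bound over subsets in Lemma C.2 follows Weissman et al. (2003). We keep two calculations from Saha et al. and reprove them: the error of the ratio estimators, and the pathwise growth bound, which they adapt from Chen and Nanda (2025).

## B PROOF OF THE $J$-STEP CONTRACTION

**Linearisation.** For each $s$, the number $\max_oQ(s,o)-\max_oQ'(s,o)$ lies between the smallest and largest entries of $(Q-Q')(s,\cdot)$. It is therefore a convex combination of these entries. By (1), there is a rule $\mu$ with
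$$HQ-HQ'=P_\mu(Q-Q').\tag{5}$$
In particular, $H$ is non-expansive in $\|\cdot\|_\infty$.

*Proof of Theorem 3.1.* Iterating (5) gives
$$H^JQ-H^JQ'=\Pi(Q-Q'),\qquad\Pi=P_{\mu_1}\cdots P_{\mu_J}.$$
Let $d_i(s)$ be a most likely option under $\mu_i(\cdot|s)$. Then $P_{\mu_i}\ge P_{d_i}/|\mathcal O|$ entrywise.

Fix $x,x'\in\mathcal X$. Let $A_i$ and $A_i'$ be the supports of rows $x$ and $x'$ of $P_{d_1}\cdots P_{d_i}$, with $A_0=\{x\}$ and $A'_0=\{x'\}$. These sets are nondecreasing in $i$, because the diagonals are positive.

Suppose $A_J$ and $A_J'$ are disjoint. A unichain matrix has no two disjoint nonempty closed sets, so $A_{i-1}$ and $A'_{i-1}$ are not both closed under $P_{d_i}$. Hence at least one of them grows at every step. This gives $|A_J|+|A_J'|\ge J+2>n$, a contradiction.

Let $\delta\in(0,1)$ be a lower bound on the positive entries of the finitely many matrices $P_d$, and put $\epsilon\triangleq(\delta/|\mathcal O|)^J$. Rows $x$ and $x'$ of $\Pi$ both give mass at least $\epsilon$ to a point of $A_J\cap A_J'$. Cancelling this common mass gives, for every $v$,
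$$(\Pi v)(x)-(\Pi v)(x')\le(1-\epsilon)(\max v-\min v).$$
This is (2) with $\gamma=1-\epsilon$. ∎

## C ANALYSIS OF THE TWO ALGORITHMS

Throughout, we work under the hypotheses of Theorem 5.1. In particular, $\alpha\ge4$ and $\alpha_k\le1$.

Every collected reward lies in $[0,1]$. Hence all entries of $Q_k$, $T_k$ and $\mathbb E[T_k|\mathcal F_k]$ lie in the interval
$$[\min Q_k,\ \max Q_k+J],\quad\text{of length }J+2\,\mathrm{sp}(Q_k).\tag{6}$$
By (3), $2\,\mathrm{sp}(Q_{k+1})\le2\,\mathrm{sp}(Q_k)+J\alpha_k$. Therefore, almost surely,
$$J+2\,\mathrm{sp}(Q_k)\le B_k.\tag{7}$$

### C.1 An $\ell_q$ seminorm

Let $q\triangleq\alpha\log n\ge2$ and $\theta\triangleq n^{1/q}=e^{1/\alpha}$, so that $\theta^2\le2$. Define the seminorm
$$N(v)\triangleq\min_{a\in\mathbb R}\|v-a\mathbf 1\|_q .$$

**Lemma C.1.** *For all vectors $v,Q$ and every bounded random vector $w$ with mean zero:*

*(a)* $\mathrm{sp}(v)\le N(v)\le\theta\,\mathrm{sp}(v)\le\theta\|v\|_\infty$;

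*(b)* $N(H^JQ-Q^*)\le(1-3/\alpha)\,N(Q-Q^*)$;

*(c)* $\mathbb E[N(v+w)^2]\le N(v)^2+2q\,\mathbb E\|w\|_\infty^2$.

*Proof.* Part (a) follows from $\|\cdot\|_\infty\le\|\cdot\|_q\le\theta\|\cdot\|_\infty$.

For (b), recall that $H^JQ^*-Q^*$ is constant. So (a) and (2) give $N(H^JQ-Q^*)\le\theta\gamma\,N(Q-Q^*)$, and
$$\theta\gamma\le\frac{1-4/\alpha}{1-1/\alpha}\le1-\frac3\alpha .$$

For (c), we use the classical fact that, for $q\ge2$, the function $f=\|\cdot\|_q^2$ is differentiable and satisfies
$$f(u+w)\le f(u)+\langle\nabla f(u),w\rangle+(q-1)f(w)$$
(Beck, 2017, Example 5.11). Choose $u=v-a\mathbf 1$ with $f(u)=N(v)^2$. Then $N(v+w)^2\le f(u+w)$, the linear term has mean zero, and $f(w)\le2\|w\|_\infty^2$. ∎

### C.2 Bounding the bias

**Lemma C.2 (One-step errors).** *For each $k\ge1$, there are random variables $\eta,\zeta\ge0$ with $\mathbb E[(2\eta+\zeta)^2]\le4C/k$ such that, simultaneously for all $V$,*
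$$\|H_kV-\hat H_kV\|_\infty\le\eta\,(1+2\,\mathrm{sp}(V)),\qquad\|HV-H_kV\|_\infty\le\zeta\,(1+2\,\mathrm{sp}(V)).$$

*Proof.* Let $\eta$ be the largest total variation distance $\max_{x,\,A\subseteq\mathcal S}\big(\hat p_k(A|x)-p(A|x)\big)$. In the intra-option setting, also include the numbers $\pm(\hat r_k-r)(x)$ in this maximum, and put $\zeta=0$. In the inter-option setting, put
$$\zeta=\max\{\|\hat r_k-r\|_\infty,\ \|\hat\lambda_k-\lambda\|_\infty\}.$$
In (1), $p$ and $\lambda$ serve as weights for averaging numbers in $[\min V,\max V]$. Changing $p$ by $\epsilon$ in total variation, or $\lambda$ by $\epsilon$, therefore moves the result by at most $2\epsilon\,\mathrm{sp}(V)$. Adding the change in the reward gives both inequalities.

Apart from the zero terms $A=\emptyset$ and $A=\mathcal S$, the maximum defining $\eta$ has at most $M=n2^{|\mathcal S|}$ terms. Each is an average of $k$ i.i.d. centred variables taking values in an interval of length one. By Hoeffding's inequality, each exceeds $\sqrt u$ with probability at most $e^{-2ku}$. Hence
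$$\mathbb E[\eta^2]\le\int_0^\infty\min\{1,Me^{-2ku}\}\,du=\frac{1+\log M}{2k}\le\frac{\kappa}{2k}.$$

In the inter-option setting, at each $x$,
$$\hat r_k-r=\frac{\sum_{i<k}(R_i-rL_i)-r}{1+\sum_{i<k}L_i},\qquad\hat\lambda_k-\lambda=\frac{\sum_{i<k}(1-\lambda L_i)+1-\lambda}{1+\sum_{i<k}L_i}.$$
In each numerator, the summands are i.i.d., centred, and bounded in absolute value by $L_i$. The denominator is at least $k+1$. So each ratio has second moment at most $(kc^2+1)/(k+1)^2\le c^2/k$. Summing over the $2n$ ratios gives $\mathbb E[\zeta^2]\le2nc^2/k$.

Finally, use $(2\eta+\zeta)^2\le8\eta^2+2\zeta^2$. ∎

**Lemma C.3 ($J$-step bias).** *For $k\ge1$, the bias $\xi_k\triangleq\mathbb E[T_k|\mathcal F_k]-H^JQ_k$ satisfies*
$$\mathbb E\|\xi_k\|_\infty^2\le\frac{4CJ^2B_k^2}{k}.$$

*Proof.* Let $V_m\triangleq\hat H_k^mQ_k$. The entries of $V_m$ lie in $[\min Q_k,\max Q_k+m]$. So (7) gives $1+2\,\mathrm{sp}(V_m)\le B_k$ for $m<J$.

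By the description of the rollout, $\mathbb E[T_k|\mathcal F_k]=U_J$, where
$$U_0=Q_k,\qquad U_{m+1}=r_k+P_{k,d_m}U_m .$$
Since $d_m$ is greedy for $V_m$, we have $H_kV_m=r_k+P_{k,d_m}V_m$. Thus
$$U_{m+1}-V_{m+1}=P_{k,d_m}(U_m-V_m)+(H_kV_m-\hat H_kV_m).$$
Lemma C.2 now gives the first line below. The second follows from the same lemma and the non-expansiveness of $H$, after adding and subtracting $HV_m$:
$$
\begin{aligned}
\|U_{m+1}-V_{m+1}\|_\infty&\le\|U_m-V_m\|_\infty+\eta B_k,\\
\|H^{m+1}Q_k-V_{m+1}\|_\infty&\le\|H^mQ_k-V_m\|_\infty+(\eta+\zeta)B_k .
\end{aligned}
$$
Both distances vanish at $m=0$, so $\|\xi_k\|_\infty\le J(2\eta+\zeta)B_k$. Square and take expectations, noting that $B_k$ is deterministic. ∎

### C.3 Unrolling the recursion

*Proof of Theorem 5.1.* Write $N_k\triangleq N(Q_k-Q^*)$ and $m_k\triangleq\mathbb E[N_k^2]$, so that $\Delta_k^2\le m_k$. Fix $k\ge1$ and put $t=k+h$. By (3), $Q_{k+1}-Q^*=v+\alpha_kw$, where
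$$v=(1-\alpha_k)(Q_k-Q^*)+\alpha_k(H^JQ_k-Q^*)+\alpha_k\xi_k,\qquad w=T_k-\mathbb E[T_k|\mathcal F_k].$$

The vector $v$ is $\mathcal F_k$-measurable. The triangle inequality and Lemma C.1(a,b) give
$$N(v)\le\Big(1-\frac3t\Big)N_k+\frac3t\cdot\frac{\alpha\theta\|\xi_k\|_\infty}{3}.$$
By convexity of the square and $\theta^2\le2$,
$$N(v)^2\le\Big(1-\frac3t\Big)N_k^2+\frac{2\alpha^2}{3t}\|\xi_k\|_\infty^2.\tag{8}$$

By (6), $\|w\|_\infty\le J+2\,\mathrm{sp}(Q_k)\le\sigma+2N_k$. Since $t\ge16\alpha^3\log n$,
$$2q\alpha_k^2\|w\|_\infty^2\le\frac{2\alpha^3\log n}{t^2}\,(2\sigma^2+8N_k^2)\le\frac{4\alpha^3\sigma^2\log n}{t^2}+\frac{N_k^2}{t}.\tag{9}$$

Apply Lemma C.1(c) conditionally on $\mathcal F_k$, insert (8) and (9), and take expectations using Lemma C.3:
$$m_{k+1}\le\Big(1-\frac2t\Big)m_k+\frac{4\alpha^3\sigma^2\log n}{t^2}+\frac{8\alpha^2CJ^2B_k^2}{3tk}.$$
Multiply by $t(t-1)$. With $y_k\triangleq(k+h-1)(k+h-2)\,m_k$, we obtain
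$$y_{k+1}\le y_k+4\alpha^3\sigma^2\log n+\frac83\alpha^2CJ^2B_k^2\Big(1+\frac{h-1}{k}\Big).\tag{10}$$

By (3) and (6), $\mathrm{sp}(Q_1-Q^*)\le\Delta_0+\alpha_0B_0=D$, so $y_1\le2D^2h(h-1)$. Sum (10) over the indices $1,\dots,k-1$. Since $B_i$ is nondecreasing and $\sum_{i=1}^{k-1}\big(1+\frac{h-1}{i}\big)\le\tau_k$, this gives (4). ∎

### C.4 Recovering the original statements

*Proof of Corollary 5.2.* Since $\tau_k\le(k+h-1)(1+\log k)$ and $h\ge2$, inequality (4) gives
$$\Delta_k^2\le\frac{2h^2D^2}{k^2}+\frac{4\alpha^3\sigma^2\log n}{k}+\frac{3\alpha^2CJ^2B_k^2(1+\log k)}{k}.$$
Moreover, $B_k\le B_0+J\alpha\log(k+1)$. For all large $k$, we therefore have $2h^2D^2\le k$, $B_k\le2J\alpha\log k$ and $\alpha\le\log k$. For such $k$,
$$k\,\Delta_k^2\le1+4\alpha^3\sigma^2\log n+24\,\alpha^3CJ^4\log^4k .$$
Substituting the definitions of $\alpha$, $\sigma$ and $C$ finishes the proof. ∎

*Verification of Table 2.* The first three rows follow by substituting $1-\gamma=4/\alpha$ into the bounds of Saha et al., whose $\Delta_1$ is our $D$.

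For the last row, let $\kappa'=|\mathcal S|+2\log n+2\ge\kappa$. Let $b$ be their growth bound at time $k-1$, which satisfies $b\ge\|Q_0\|_\infty+J\sum_{i<k-1}\alpha_i$. Their coefficients are
$$
\begin{aligned}
&4e\,\alpha^2J^2\big[\kappa'(b+J)^2+nc^2\big(1+(2b+J-1)^2\big)\big]&&\text{(inter)},\\
&4e\,\alpha^2J^2\kappa'\big[1+(b+J)^2\big]&&\text{(intra)}.
\end{aligned}
$$
The first multiplies $\tau_k$, and the second multiplies the larger quantity $(k+h-1)(1+\log k)$. Since $B_{k-1}\le J+2b$, we have
$$(b+J)^2\ge\tfrac14B_{k-1}^2,\qquad1+(2b+J-1)^2\ge\tfrac12B_{k-1}^2 .$$
Both coefficients are therefore at least $e\,\alpha^2CJ^2B_{k-1}^2$, and $e>8/3$. ∎
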